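# Weighted $k$-Set Packing Below $k/4$

Claude

*Autonomous unpublished manuscript*

In weighted $k$-set packing, one seeks a heaviest subfamily of pairwise disjoint sets in a family of weighted sets of size at most $k$. Recent algorithms reach a performance ratio of $k/4+o(k)$, and the constant $1/4$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. All of their guarantees lie above $k/4$.

We show that $k/4$ can be beaten by a power of $k$. For every sufficiently large fixed $k$, we give a deterministic polynomial-time algorithm with ratio $k/4-\Omega(k^{1/20})$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no ratio below $k/4$ is possible for independent set in $(k+1)$-claw-free graphs. Under these assumptions, and for large $k$, set packing is therefore strictly easier to approximate than its standard generalization.

*Key Words:* set packing, approximation algorithms, linear programming, claw-free graphs.

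## 1. INTRODUCTION

This paper concerns the approximability of a classical problem.

> *Weighted $k$-Set Packing.* The input is a family of sets, each with at most $k$ elements and a positive weight. A *packing* is a subfamily of pairwise disjoint sets. Find a packing of largest weight.

The intersection graph of such a family is $(k+1)$-*claw-free*: no vertex has $k+1$ pairwise nonadjacent neighbors. Many set packing algorithms use only this property.

The greedy algorithm has ratio $k$. Chandra and Halldórsson [2] first lowered the leading constant, reaching $2(k+1)/3$ by always making the best local improvement. Berman [1] obtained $(k+1)/2+\epsilon$ by local search on squared weights. The leading constant then fell to $0.4986$ (Neuwohner [11]), $0.4621$ (Singer and Thiery [14]) and $0.4227$ (Taziki and Zenklusen [15]). For unit weights, Cygan [3] obtained $(k+1)/3+\epsilon$. For $k=3$ with weights, Wang, Yu and Yu [16] obtained $3/2+\epsilon$.

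Two recent papers determined the leading constant. Hu, Ma, Wu, Zhang and Chen [6] achieve $(1/4+\epsilon)k+O_\epsilon(1)$. Hajiaghayi and Mittal [5] achieve $k/4+O(k\log\log k/\log k)$ deterministically, $k/4+O(k/\log k)$ with randomization, and $k/4+O(\sqrt k)$ for unit weights. Both papers rule out $(1/4-\epsilon)k$ for large $k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same constant is optimal for claw-free graphs [5, 6, 8, 9]. This leaves open whether $k/4$ itself can be beaten, and whether the two problems differ in approximability.

We answer both questions for large $k$. Our deterministic algorithm PAIRPACK has ratio at most
$$k/4-c\,k^{1/20}$$
for arbitrary weights and every fixed $k\ge k_0$, where $c>0$ and $k_0$ are absolute constants (Theorem 5.3). This also improves the best bound for unit weights. In contrast, a small change to a reduction of Lee and Manurangsi [8] shows that claw-free graphs admit no ratio below $k/4$, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 6.1). The constant $k_0$ is very large, and the exponent of our running time depends on $k$.

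The proof has three steps. First we round a linear program with ratio $\bar d/4+O(\log k)$, where $\bar d\le k$ is the average fractional number of sets that a set meets. Sets sharing several elements lower $\bar d$, so we are done unless such overlaps are rare. Second, if the rounding cannot be improved, the instance splits into near-cliques, with almost every set in exactly two of them. Third, a near-clique with few overlaps must contain many well-spread disjoint pairs. We can then take two sets from most near-cliques, whereas ratio $k/4$ corresponds to one.

The relaxation and the descent through local packings in Section 3 are adapted from [5]. A degree-based potential appears in [6], and choosing one through a differential equation follows Shearer [13]. Our quadratic potential is of Motzkin–Straus type [10], as is the one in [5]. Random weight classes are used in [14, 15]. The second step starts from Goodman's count of triples [4]. The third uses the arguments behind the Welch [17] and Johnson [7] bounds.

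Section 2 states the algorithm, and Sections 3, 4 and 5 carry out the three steps. Section 6 gives the lower bound for claw-free graphs, and Section 7 lists open problems.

## 2. DEFINITIONS, NOTATION, AND THE ALGORITHM

Let $V$ be the input family of $n$ nonempty sets, with weights $w_e$. Write $e\sim g$ if $e$ and $g$ intersect, so that $e\sim e$. Sums over $e\sim g$ range over ordered pairs. Let $N(e)=\{g:g\sim e\}$ and $N(S)=\bigcup_{e\in S}N(e)$. We write $x(U)=\sum_{e\in U}x_e$ and $t_+=\max(t,0)$.

Put
$$\varepsilon=k^{-1/10},\qquad s=c_0k^{1/20}=c_0/\sqrt\varepsilon .$$
Here $c_0>0$ is a small absolute constant, chosen after all the others, and $k$ is then taken sufficiently large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $k$, $c_0$, or the instance.

### *The Relaxation*

Given $x\in[0,1]^V$, a *local packing* of $U\subseteq V$ is a random packing $P\subseteq U$ with $\Pr[e\in P]=x_e$ for all $e\in U$. If $U$ has one, so does each subfamily of $U$. Let $J=\lceil\ln(5k^2)/\ln(1+1/k)\rceil$ and $r=(k+1)^J$. The relaxation maximizes $\sum_e w_ex_e$, subject to $N(S)$ having a local packing whenever $|S|\le r$. Its value is at least the optimum weight $OPT$.

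Fix an optimal $x$ and discard the sets with $x_e=0$. The *overlap* of $e$ is $\mathrm{ov}(e)=\sum_g x_g(|e\cap g|-1)_+$. For every element $i$ and every set $e$,
$$\sum_{g\ni i}x_g\le1,\qquad x(N(e))+\mathrm{ov}(e)=\sum_{j\in e}\sum_{g\ni j}x_g\le k. \tag{1}$$
Let $z=x/k$, so that $z(N(e))\le1$, and let $W=\sum_e z_ew_e\ge OPT/k$. Our aim is a packing noticeably heavier than $4W$. The *mass* of a collection of tuples $(e_1,\dots,e_m)$ is the sum of the products $z_{e_1}\cdots z_{e_m}$. Define
$$\bar d=\frac1W\sum_e z_ew_e\,x(N(e)),\qquad \Psi(R)=2\sum_{e\in R}z_ew_e-\sum_{e,g\in R,\ e\sim g}z_ez_g\sqrt{w_ew_g}.$$

### *The Algorithm* PAIRPACK

For $\xi\in[0,1)$, split $V$ into *classes* according to the value of $\lfloor\xi+\log_{1+\varepsilon}w_e\rfloor$. Let $\Gamma$ be the sum of $z_ez_gw_e$ over pairs $e\sim g$ in different classes. There are at most $n+1$ such partitions, and we use one that minimizes $\Gamma$. Let $w_X$ be the least weight in class $X$.

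A *group* of $X$ is a nonempty packing $Q\subseteq X$ of at most $2k$ sets. Its *cost* is the mass of the pairs $b\sim c$ with $b,c\in N(Q)\cap X$. Thus $\mathrm{cost}(Q)\le z(N(Q)\cap X)\le|Q|$. The *surplus* of $X$ is
$$\sigma(X)=\max\Big\{\sum_Q\lambda_Q\Big(\frac{|Q|}4-\mathrm{cost}(Q)\Big):\ \lambda\ge0,\ \sum_{Q\ni e}\lambda_Q\le z_e\text{ for all }e\in X\Big\}, \tag{2}$$
where $Q$ ranges over the groups of $X$. With a large absolute constant $C_1$, the algorithm is as follows.

> PAIRPACK$(V)$
> 1. Solve the relaxation.
> 2. If $\bar d\le k-s$, return ROUND$_0(V)$.
> 3. If $\Psi(V)\ge(1+\varepsilon^4)W$, return ROUND$_{1/2}(V)$.
> 4. If $\sum_Xw_X\sigma(X)\ge C_1\varepsilon W$, return the packing of Lemma 3.5.
> 5. Otherwise, return the packing of Lemma 5.2.

The procedures ROUND$_\beta$ are defined in Section 3.

### *Running Time*

A packing in $N(S)$ has at most $k|S|$ members. The relaxation is therefore a linear program of size $n^{O(kr)}$, and its solution lists the local packings explicitly. Program (2) also has polynomial size.

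Steps 4 and 5 are described as random experiments. Each consists of independent choices from explicit distributions, and we bound its outcome by an explicit polynomial of constant degree in indicator variables. The method of conditional expectations then makes it deterministic. Irrational quantities are evaluated to polynomially many bits, and the resulting errors are absorbed by the error terms below. Hence the running time is polynomial for fixed $k$.

## 3. ROUNDING TECHNIQUE

For $\beta\in\{0,\frac12\}$ and $R\subseteq V$, define the potential
$$\Phi_\beta(R)=\sum_{e\in R}x_ew_ef_\beta(d_e),\qquad d_e=\sum_{g\in N(e)\cap R}x_g\,(w_g/w_e)^\beta .$$
Here
$$f_{1/2}(d)=\frac{4(1-k^{-1/2})}{d+4\sqrt k},\qquad f_0(d)=2\theta-\theta^2,$$
where $\theta\in(0,1]$ is determined by $d=2/\theta+2\ln\theta-2$. Differentiation gives $f_0'=-\theta^2$. Both functions are decreasing and convex, with $|f'|\le1$. Since $2\ln y\le y$, we have $1/\theta\le d+2$, and hence
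$$\frac1{f_0(d)}\le\frac1{2\theta}+\frac12\le\frac d4+1+\frac12\ln(d+2). \tag{3}$$

LEMMA 3.1. *Let $f=f_\beta$. For every $\Lambda>0$ there is an $M$ such that, for all $w>0$ and $d,o\ge0$, with $\phi=w^{1-\beta}|f'(d)|$,*
$$(w-\Lambda o)_+-\Lambda\phi\ \ge\ M\big(wf(d)-w^\beta o-\Lambda\phi\big).$$

*Proof.* For $\beta=0$, take $M=\Lambda$. Replacing $(w-\Lambda o)_+$ by $w-\Lambda o$ makes the difference of the two sides equal to $w(1-\Lambda\theta)^2\ge0$.

For $\beta=1/2$, take $M=\sqrt k$ and substitute $\sqrt w=\Lambda v$ and $o=\Lambda o'$. As $(M-1)|f'|=Mf^2/4$, the claim becomes
$$(v^2-o')_++Mvo'+Mvf^2/4\ge Mv^2f.$$
The first two terms sum to at least $\min(v^2,Mv^3)$. If the minimum is $v^2$, use $Mf\le1$. Otherwise use $v^2+f^2/4\ge vf$. ∎

LEMMA 3.2. *For every nonempty $R\subseteq V$ there are a nonempty $S\subseteq R$ with $|S|\le r$ and a packing $Q\subseteq S$ such that*
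$$\Phi_\beta(R)-\Phi_\beta(R\setminus N(S))\le(1+1/k)\,w(Q).$$

*Proof.* Take neighborhoods within $R$, and scale the weights so that the largest in $R$ is $1$. For nonempty $U\subseteq R$ and $e\in U$, put
$$A(U)=\sum_{g\in U}x_gw_g^{1-\beta}|f'(d_g)|,\qquad o_e=A(N(e)\setminus U),\qquad L(U)=\sum_{e\in U}x_e\big(w_ef(d_e)-w_e^\beta o_e\big),$$
with $A(\emptyset)=0$. Deleting $U$ lowers $d_g$, for $g\notin U$, by $\sum_{e\in U\cap N(g)}x_e(w_e/w_g)^\beta$. By convexity, $\Phi_\beta(R)-\Phi_\beta(R\setminus U)\le L(U)$. The quotient $\Lambda(U)=L(U)/A(U)$ satisfies
$$\Lambda(U)\le\max_e \frac{w_e^\beta f(d_e)}{|f'(d_e)|}\le\max(2k+4,\ k+4\sqrt k)\le5k.$$

Suppose the lemma fails. Then $L(N(S))>(1+1/k)w(Q)$ for all eligible $S$ and $Q$. If $S_0$ consists of one set of weight $1$, then $\Lambda(N(S_0))>1/k$.

Now let $|S_j|\le(k+1)^j$ with $j<J$, and write $U=N(S_j)$ and $\Lambda=\Lambda(U)>0$. Sum Lemma 3.1 over $e\in U$ with coefficients $x_e$. The right side vanishes, so
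$$\sum_{e\in U}x_e(w_e-\Lambda o_e)_+\ge\Lambda A(U).$$
As $U$ has a local packing, some packing $Q\subseteq U$ satisfies $\sum_{e\in Q}(w_e-\Lambda o_e)\ge\Lambda A(U)$. Let $S_{j+1}=S_j\cup Q$. Then $|S_{j+1}|\le(k+1)^{j+1}$, and
$$A(N(S_{j+1}))\le A(U)+\sum_{e\in Q}o_e\le w(Q)/\Lambda.$$
Hence $\Lambda(N(S_{j+1}))>(1+1/k)\Lambda$. After $J$ steps the quotient exceeds $5k$, a contradiction. ∎

The procedure ROUND$_\beta(R)$ finds such $S$ and $Q$ by enumeration, adds $Q$ to its output, deletes $N(S)$ from $R$, and repeats until $R$ is empty. It returns a packing of weight at least $\Phi_\beta(R)/(1+1/k)$.

COROLLARY 3.3. (a) ROUND$_0(V)$ *has ratio at most $\bar d/4+O(\log k)$.*

(b) ROUND$_{1/2}(R)$ *returns weight at least $4\Psi(R)-O(k^{-1/2})W$.*

*Proof.* For (a), Jensen's inequality gives $\Phi_0(V)\ge kWf_0(\bar d)$, and we apply (3). For (b), the inequality $k/y\ge2-y/k$ gives $\Phi_{1/2}(R)\ge4(1-k^{-1/2})(\Psi(R)-4k^{-1/2}W)$. Also $\Psi(R)\le2W$. ∎

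LEMMA 3.4. *If $\Psi(V)<(1+\varepsilon^4)W$, then*
$$\sum_ez_ew_e\big(1-z(N(e))\big)\le\varepsilon^4W,\qquad\sum_{e\sim g}z_ez_g|w_e-w_g|\le3\varepsilon^2W,\qquad\Gamma=O(\varepsilon)W.$$

*Proof.* We have the identity
$$\Psi(V)-W=\sum_ez_ew_e\big(1-z(N(e))\big)+\frac12\sum_{e\sim g}z_ez_g(\sqrt{w_e}-\sqrt{w_g})^2. \tag{4}$$
This gives the first bound. The second follows by Cauchy–Schwarz, since $\sum_{e\sim g}z_ez_g(\sqrt{w_e}+\sqrt{w_g})^2\le4W$. For the third, a uniformly random $\xi$ separates $e$ from $g$ with probability $O\big(|w_e-w_g|/(\varepsilon(w_e+w_g))\big)$. ∎

LEMMA 3.5. *Suppose that $\Psi(V)<(1+\varepsilon^4)W$ and $\sum_Xw_X\sigma(X)\ge C_1\varepsilon W$, with $C_1$ sufficiently large. Then a packing of weight at least $(4+\varepsilon^2)W$ can be found in polynomial time.*

*Proof.* Take an optimal $\lambda$ in (2) for every class. Pick each group $Q$ independently with probability $\varepsilon\lambda_Q$. Drop every picked set that meets a set of another picked group. The expected loss is at most $\varepsilon^2\sum_{e\sim g}z_ez_gw_e\le\varepsilon^2W$. Let $U$ be the union of the $N(Q)$ over all picked groups, and add ROUND$_{1/2}(V\setminus U)$ to the solution.

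Let $n_b$ count the picked groups with $b\in N(Q)$, and let $h_b=w_b-\sum_{c\in N(b)}z_c\sqrt{w_bw_c}$. Expanding $\Psi$, and using $\Psi(V)\ge W$ from (4), we get
$$\begin{aligned}\Psi(V\setminus U)&=\Psi(V)-2\sum_{b\in U}z_bh_b-\sum_{b,c\in U,\ b\sim c}z_bz_c\sqrt{w_bw_c}\\&\ge W-2\sum_bz_b|h_b|n_b-\sum_{b\sim c}z_bz_cw_bn_bn_c.\end{aligned}$$
Lemma 3.4 gives $\sum_bz_b|h_b|=O(\varepsilon^2)W$. Also $\sum_{Q:\,b\in N(Q)}\lambda_Q\le z(N(b))\le1$. Hence $\mathbb En_b\le\varepsilon$ and
$$\mathbb E\,n_bn_c\le\varepsilon^2+\varepsilon\sum_{Q:\ b,c\in N(Q)}\lambda_Q .$$
For a group $Q$ of $X$,
$$\sum_{b,c\in N(Q),\ b\sim c}z_bz_cw_b\le(1+\varepsilon)w_X\mathrm{cost}(Q)+\sum_{b\in N(Q)\setminus X}z_bw_b+\sum_{b\in N(Q)\cap X}z_bw_b\,z(N(b)\setminus X).$$
Multiply by $\lambda_Q$ and sum over all groups. Each of the last two terms contributes at most $\Gamma$, and $\sum\lambda_Qw_X\mathrm{cost}(Q)\le W$. The picked sets have expected weight at least $\varepsilon\sum\lambda_Qw_X|Q|$. By Corollary 3.3(b), the expected weight of the solution is at least
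$$4W+4\varepsilon\sum_Xw_X\sigma(X)-O(\varepsilon^2)W.$$
This is at least $(4+\varepsilon^2)W$ for large $C_1$. The lower bound we averaged is quadratic in the indicators of the picked groups, so the experiment can be derandomized. ∎

## 4. STRUCTURE OF THE REMAINING INSTANCES

Suppose the algorithm reaches Step 5. By (1), Lemma 3.4 and Markov's inequality, classes carrying at least $99\%$ of $W$ satisfy
$$\sum_{e\in X}z_e\big(1-z(N(e)\cap X)\big)=O(\varepsilon)Z,\qquad\sigma(X)=O(\varepsilon)Z,\qquad\sum_{e\in X}z_e\mathrm{ov}(e)=O(s)Z, \tag{5}$$
where $Z=z(X)$. Call these classes *tight*. In this section we fix a tight class $X$, and all sets and neighborhoods are taken within $X$. A mass is *negligible* if it is $O(\varepsilon)Z$.

### *Near-Cliques*

For $e\sim b$, let $C(e,b)=N(e)\cap N(b)$ and $\delta(e,b)=z(C(e,b))$. A *diamond* is a tuple $(e,c,a,b)$ with $e\sim c$, $\ a,b\in C(e,c)$ and $a\not\sim b$. Let
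$$D_1=\sum_{e\sim b}z_ez_b\big(\delta(e,b)-\tfrac12\big)^2,$$
and let $D_2$ be the mass of the diamonds.

LEMMA 4.1. *$D=D_1+D_2$ is negligible.*

*Proof.* Let $t\in[1/\varepsilon,k]$. For each $a\in X$, draw a local packing $P_a$ of $N(a)$. Keep each member independently with probability $t/k$, obtaining $Q_a$. The coefficients $\lambda_Q=t^{-1}\sum_az_a\Pr[Q_a=Q]$ satisfy $\sum_{Q\ni e}\lambda_Q=z_ez(N(e))\le z_e$. So (2) and (5) give
$$\frac1t\sum_az_a\,\mathbb E\,\mathrm{cost}(Q_a)\ge\frac Z4-O(\varepsilon)Z. \tag{6}$$

We now bound the left side from above. Condition on $P_a=P$ and let $y_b=|P\cap N(b)|/k$. Call $b$ *light* if $b\notin N(a)$ and $ty_b\le1$. Put $\eta_b=ty_b$ for light $b$, and $\eta_b=1$ otherwise. A union bound gives
$$\Pr[b,c\in N(Q_a)]\le\eta_b\eta_c+\mathbf 1[b,c\text{ light}]\,\frac tk\,|P\cap N(b)\cap N(c)|.$$
Moreover,
$$\sum_{b\sim c}z_bz_c\eta_b\eta_c\le\sum_bz_b\eta_b^2\le1+\sum_{b\notin N(a)}z_b\min(1,ty_b)^2.$$

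Define a measure $\mu$ on tuples $(a,P,e,b)$ with $e\in P$ and $b\in N(e)\setminus N(a)$, giving each the value $z_a\Pr[P_a=P]z_b/k$. Its marginal on $(a,e,b)$ is $z_az_ez_b$, so its total is at most $Z$. For such a tuple write $y=y_b\ge1/k$, $\ \delta=\delta(e,b)$, and $\gamma=z(C(e,b)\setminus N(a))$. The left side of (6) is then at most
$$\frac Zt+I(t)+\int_{ty\le1}\gamma\,d\mu,\qquad\text{where } I(t)=\int\min\Big(ty,\frac1{ty}\Big)d\mu .$$

We have $\int(\delta-\gamma)\,d\mu=D_2$ and
$$\int\delta\,d\mu\le\sum_{e\sim b}z_ez_b\,\delta(1-\delta)\le Z/4-D_1.$$
Thus $\int\gamma\,d\mu\le Z/4-D$. Also $\gamma\ge\frac14-(\delta-\frac12)^2-(\delta-\gamma)$. Writing $m(t)=\mu(ty>1)$, we obtain $\int_{ty>1}\gamma\,d\mu\ge(m(t)/4-D)_+$. Comparison with (6) yields
$$\max\big(D,\ m(t)/4\big)\le I(t)+O(\varepsilon)Z\qquad\text{for all }t\in[1/\varepsilon,k]. \tag{7}$$

To control $I$, integrate (7) against $(\varepsilon t)^{-1/9}dt/t$, whose total on this interval is at most $9$. Let $\tau=\max(1/\varepsilon,1/y)$ and $\Xi=\int(\varepsilon\tau)^{-1/9}d\mu$. Since $(\varepsilon k)^{-1/9}=\varepsilon$, the integral of $m(t)$ is at least $9\Xi-9\varepsilon Z$. For $t\ge1/\varepsilon$ we have $\min(ty,1/(ty))\le\min(t/\tau,\tau/t)$, so the integral of $I(t)$ is at most $(\frac98+\frac9{10})\Xi$.

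As $\frac94>\frac98+\frac9{10}$, it follows that $\Xi=O(\varepsilon)Z$. Finally, $I(1/\varepsilon)\le\int(\varepsilon\tau)^{-1}d\mu\le\Xi$, and (7) at $t=1/\varepsilon$ proves the lemma. ∎

LEMMA 4.2. *One can compute subfamilies $B_u\subseteq X$, called blocks, with these properties.*

(a) *Each set lies in at most two blocks. Each block has $0.4\le z(B_u)\le0.6$ and contains no packing of more than $2k$ sets.*

(b) *The pairs $e\sim g$ that do not share exactly one block have negligible mass.*

(c) *The pairs $e\not\sim g$ that share a block have negligible mass.*

*Proof.* Say that $(a,b)$ *agrees* with $C\subseteq X$ if $a\sim b$ and $z(C(a,b)\triangle C)\le0.001$. Call a pair $e\sim c$ *central*, and $C=C(e,c)$ a *core*, if $|z(C)-\frac12|\le0.001$ and the pairs in $C^2$ that do not agree with $C$ have mass at most $0.001$.

Summing $z_ez_az_c\,z(C(e,a)\triangle C(e,c))$ over pairwise intersecting triples gives $2D_2$. By the triangle inequality through $C(e,a)$, summing $z_ez_cz_az_b\,z(C(a,b)\triangle C(e,c))$ over pairwise intersecting quadruples gives at most $4D_2$. So by Lemma 4.1 and Markov's inequality, the intersecting pairs that are not central have negligible mass.

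If two cores have $z(C\cap C')\ge0.05$, then some pair agrees with both, because $0.05^2>0.002$. In that case $z(C\triangle C')\le0.002$. Choose a maximal collection of cores $C_u$ whose pairwise intersections have mass below $0.05$. Every core is within $0.002$ of one of them. Define
$$B_u=\{e\in X:\ z(C_u\setminus N(e))\le0.02\}.$$

(a) Each $e\in B_u$ has $z(N(e)\cap C_u)\ge0.479$. Membership in three blocks would give $z(N(e))\ge3(0.479-0.05)>1$. A set meets at most $k$ members of a packing, so a packing in $B_u$ has at most $0.501k/0.479<2k$ members.

By Markov's inequality, $z(C_u\setminus B_u)\le0.05$, so $z(B_u)\ge0.4$. For the upper bound, consider the triples $(e,a,b)$ in which $(a,b)\in C_u^2$ agrees with $C_u$ and $e\in B_u\cap C(a,b)$. Their mass is at least $z(B_u)(0.479^2-0.001)$ and at most $0.501^2\cdot0.502$. Hence $z(B_u)\le0.6$.

(b) Both members of a central pair $(e,c)$ lie in the block whose core is close to $C(e,c)$. A second common block would give $\delta(e,c)\ge2\cdot0.459-0.05>0.501$.

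(c) If $e,g\in B_u$ are disjoint, the intersecting pairs in $C_u\cap N(e)\cap N(g)$ have mass at least $0.459^2-0.001>0.2$. Each forms a diamond with $e$ and $g$. So the pairs in (c) have mass at most $5D_2$. ∎

Let
$$\mathrm{err}(e)=1-z(N(e))+z\Big(N(e)\setminus\bigcup_{u:\,e\in B_u}B_u\Big).$$
By (5) and Lemma 4.2(b), $\sum_ez_e\mathrm{err}(e)$ is negligible. Call $e$ *regular* if $\mathrm{err}(e)\le1/8$; the other sets have negligible mass. Since
$$\sum_{u:\,e\in B_u}z(B_u)\ge1-\mathrm{err}(e), \tag{8}$$
a regular set lies in exactly two blocks. Hence $\sum_uz(B_u)\ge(2-O(\varepsilon))Z$. Lemma 4.2 also gives
$$\sum_uz(B_u)^2\le(1+O(\varepsilon))Z. \tag{9}$$
By Cauchy–Schwarz, *there are at least $(4-O(\varepsilon))Z$ blocks.*

### *Territories*

The blocks were defined from the intersection graph. We now assign elements of the ground set to them.

LEMMA 4.3. *There are pairwise disjoint sets of elements $T_u$, one per block, with $|T_u|\le2k^2$ and the following property. Call $i\in e$ stray in $e$ if $i$ lies in no $T_u$ with $e\in B_u$. Then*
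$$\sum_{e\in X}x_e\,\big|\{i\in e:\ i\text{ is stray in }e\}\big|=O(\varepsilon)k^2Z .$$

*Proof.* Let $\ell_i=x(\{e\in X:i\in e\})\le1$ and $p_u(i)=x(\{e\in B_u:i\in e\})$. Ignore elements with $\ell_i=0$. Put $i$ in $T_u$ for one $u$ maximizing $p_u(i)$, provided that $p_u(i)\ge1/2$. Then $|T_u|\le2k\,x(B_u)\le2k^2$.

Let $q_i$ be the sum of $x_ex_g$ over pairs of regular sets that contain $i$ and share exactly one block. Write $q_i=(1-\gamma_i)\ell_i$. We have $\sum_i\ell_i\le k^2Z$, while (5) and Lemma 4.2(b) give $\sum_iq_i\ge(1-O(\varepsilon))k^2Z$. So $\sum_i\gamma_i\ell_i=O(\varepsilon)k^2Z$. It suffices to show that the sets in which $i$ is stray have total $x$-value at most $6\gamma_i\ell_i$. This is trivial if $\gamma_i>1/6$.

Otherwise, by averaging, some regular $e\ni i$, with blocks $u$ and $v$, has $\alpha+\alpha'\ge1-\gamma_i$. Here $\alpha$ is the $x$-value of the regular sets of $B_u\setminus B_v$ that contain $i$, and $\alpha'$ is defined symmetrically. Split these as $\alpha=\sum_y\alpha_y$ and $\alpha'=\sum_y\alpha'_y$, according to each set's other block $y$.

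The pairs through $i$ that $q_i$ does not count have $x$-value $\ell_i^2-q_i\le\gamma_i$. They include the pairs sharing no block and those sharing two. Therefore
$$\gamma_i\ge2\sum_{y\ne y'}\alpha_y\alpha'_{y'}+\sum_y\big(\alpha_y^2+(\alpha'_y)^2\big)\ge2\alpha\alpha'.$$
As $\max(\alpha,\alpha')\ge1/4$, the smaller one is at most $2\gamma_i$. So the larger is at least $1-3\gamma_i\ge1/2$. Thus $i$ is assigned to a block, and it is stray in sets of $x$-value at most $3\gamma_i\le6\gamma_i\ell_i$. ∎

For $e\in B_u$, let $\mathrm{miss}_u(e)=x(\{g\in B_u:e\cap g\cap T_u=\emptyset\})$. By Lemma 4.3 and (1), the pairs with a common element that is stray in one of them have negligible mass. Every other intersecting pair lies in some $B_u$ and meets in $T_u$. Comparing (5) with (9) gives
$$\sum_u\sum_{e\in B_u}x_e\,\mathrm{miss}_u(e)=O(\varepsilon)k^2Z. \tag{10}$$
By (1), $|e\cap T_u|\ge x(B_u)-\mathrm{miss}_u(e)$. For a regular $e$ with blocks $u$ and $v$, put $\nu(e)=k\,\mathrm{err}(e)+\mathrm{miss}_u(e)+\mathrm{miss}_v(e)$. Using $|e|\le k$ and (8), we obtain
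$$x(B_u)-\nu(e)\le|e\cap T_u|\le|e\setminus T_v|\le x(B_u)+\nu(e),\qquad\sum_{e\text{ regular}}x_e\nu(e)=O(\varepsilon)k^2Z. \tag{11}$$

LEMMA 4.4. *One can compute a family of regular sets, called usable, and for each block a random packing $P_u$ of usable sets of $B_u$, such that:*

(a) *the sets that are not usable have negligible mass;*

(b) *$x_e/2\le\Pr[e\in P_u]\le x_e$ for every usable $e\in B_u$;*

(c) *$|P_u\cap B_v|\le19$ for every $v\ne u$;*

(d) *$\sum_u\mathbb E\,(x(B_u)-|P_u|)_+=O(\varepsilon)kZ$.*

*Proof.* A maximal packing $S$ in $B_u$ has $|S|\le2k\le r$ and $B_u\subseteq N(S)$. So $B_u$ has a local packing $P^0_u$. A set $e$ meets at most $|e\cap T_u|$ of its members inside $T_u$. Hence, for every outcome,
$$\sum_{g\in P_u^0}\big(x(B_u)-\mathrm{miss}_u(g)\big)\le\sum_{e\in B_u}x_e|e\cap T_u| .$$
It follows that
$$x(B_u)\,\mathbb E\big(|P^0_u|-x(B_u)\big)_+\le\sum_{e\in B_u}x_e\Big(\mathrm{miss}_u(e)+\big(|e\cap T_u|-x(B_u)\big)_+\Big).$$
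The right sides sum to $O(\varepsilon)k^2Z$, by (10), (11) and the negligible mass of irregular sets. Since $\mathbb E|P_u^0|=x(B_u)\ge0.4k$, property (d) holds for the $P^0_u$.

Partition the regular members of $P_u^0$ into *bundles* according to their other block. A bundle $Q$ has $\mathrm{cost}(Q)\le z(N(Q))\le1.2+|Q|/8$. Call it *large* if $|Q|\ge20$; then $|Q|/4-\mathrm{cost}(Q)\ge|Q|/16$. The coefficients
$$\lambda_Q=\frac1{2k}\sum_u\Pr[Q\text{ is a large bundle of }P_u^0]$$
are feasible in (2). So the expected number of sets in large bundles, summed over $u$, is at most $32k\sigma(X)=O(\varepsilon)kZ$.

Call a regular $e$ usable if, for each of its two blocks, it lies in a large bundle with probability at most $x_e/2$. This gives (a). Let $P_u$ consist of the usable members of $P^0_u$ outside large bundles. Then (b) and (c) hold. The expected total number of removed sets is $O(\varepsilon)kZ$, so (d) holds too. ∎

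## 5. PERFORMANCE ANALYSIS OF PAIRPACK

For a packing $P$, let $Y(P)$ be the set of elements that are stray in a member of $P$. Apply Markov's inequality to (5), (11) and Lemmas 4.3 and 4.4, first over the blocks and then within each block. We find that at least $99\%$ of the blocks of a tight class satisfy both of the following.

* $\mathbb E(x(B_u)-|P_u|)_+=O(\varepsilon k)$ and $\mathbb E|Y(P_u)|=O(\varepsilon k^2)$.
* There is a family $F\subseteq B_u$ of usable sets with $x(F)\ge k/3$, in which every $e$ has $\nu(e)=O(\varepsilon k)$ and $\mathrm{ov}(e)=O(s)$.

Call these blocks *good*. A tight class $X$ has at least $3.9\,z(X)$ good blocks. The next lemma shows that a good block contains many disjoint pairs, and that no set is involved in too many of them.

LEMMA 5.1. *For each good block $u$ one can compute a symmetric function $\kappa_u:B_u^2\to[0,1]$ such that*
$$\sum_{e,g}x_ex_g\kappa_u(e,g)=\Omega(k),\qquad\sum_gx_g\kappa_u(e,g)=O(s)\quad\text{for every }e.$$
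*It is nonzero only on pairs of disjoint usable sets whose other blocks differ.*

*Proof.* Write $P=P_u$, $T=T_u$ and $Y=Y(P)$. For $e\in F$ define the random variables
$$D_e=\sum_{g\in P}(|e\cap g\cap T|-1)_+\le k,\qquad h_e=|e\cap Y| .$$
Note that $\mathbb ED_e\le\mathrm{ov}(e)=O(s)$. By Markov's inequality, there is an event $\mathcal T$ of probability at least $23/24$ on which
$$|P|\ge x(B_u)-O(\varepsilon k),\qquad|Y|=O(\varepsilon k^2),\qquad\sum_{e\in F}x_eD_e=O(sk). \tag{12}$$

*The $D_e$ have a large second moment.* For $e\in F$ let $x'_e=\Pr[e\in P\text{ and }\mathcal T]\le x_e$. Then $x'(F)\ge k/6-2k/24=k/12$. By (11), each $e\in F$ has $|e\cap T|\ge k/3$. With $m_{eg}=|e\cap g\cap T|$, Cauchy–Schwarz gives
$$\sum_{e,g\in F}x'_ex'_g\,m_{eg}(m_{eg}-1)=\sum_{i\ne j\in T}\Big(\sum_{e\in F:\ i,j\in e}x'_e\Big)^2\ge\frac{\big(\frac k{12}\cdot\frac k3(\frac k3-1)\big)^2}{|T|^2}=\Omega(k^2).$$
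Since $\sum_{g\in P}m_{eg}(m_{eg}-1)\le2D_e^2$, we conclude that
$$\mathbb E\Big[\mathbf 1_{\mathcal T}\sum_{e\in F}x_eD_e^2\Big]=\Omega(k^2). \tag{13}$$

*A large $D_e$ forces $e$ to avoid members of $P$.* Fix an outcome in $\mathcal T$. Let $\Delta=C\sqrt\varepsilon\,k$, with $C\ge1$ an absolute constant such that (12) implies $|Y|\le\Delta^2/2$. For $e\in F$ with other block $v$, let
$$G_e=\{g\in P\setminus B_v:\ g\cap e=\emptyset\}.$$
The members of $P$ are disjoint and $T\cap T_v=\emptyset$, so at most $|e\setminus T_v|-D_e$ of them meet $e\setminus T_v$. At most $19$ lie in $B_v$. A member outside $B_v$ can meet $e\cap T_v$ only in one of its stray elements, so at most $h_e$ do. By (11) and (12),
$$|G_e|\ge|P|-|e\setminus T_v|+D_e-19-h_e\ge D_e-h_e-\Delta .$$
Call $e$ *useful* for this outcome if $D_e>4\Delta$ and $h_e\le D_e/4$. A useful $e$ has $|G_e|\ge D_e/2$.

*Useful sets account for most of* (13). By (12), the sets with $D_e\le4\Delta$ contribute at most $4\Delta\cdot O(sk)=O(c_0)k^2$. The other sets that are not useful have $h_e>\Delta$ and $D_e<4h_e$. They contribute at most $16H$, where $H=\sum_{e\in F'}x_eh_e^2$ and $F'=\{e\in F:h_e>\Delta\}$.

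Write $H=\sum_{i\in Y}\sum_{e\in F':\,i\in e}x_eh_e$ and apply Cauchy–Schwarz. Using $|e\cap g|\le1+(|e\cap g|-1)_+$ and $h_eh_g\le(h_e^2+h_g^2)/2$, we get
$$\begin{aligned}H^2&\le|Y|\sum_{e,g\in F'}x_ex_gh_eh_g|e\cap g|\\&\le|Y|\Big(\big(\textstyle\sum_{e\in F'}x_eh_e\big)^2+O(s)H\Big)\le|Y|\big(H^2/\Delta^2+O(s)H\big).\end{aligned}$$
As $|Y|\le\Delta^2/2$, this gives $H=O(s)|Y|=O(s\varepsilon)k^2=O(c_0)k^2$. So for $c_0$ small enough, (13) still holds when the sum is restricted to useful $e$.

*The function $\kappa_u$.* For $e\in F$ and $g\in B_u$ put
$$\kappa(e,g)=\frac1{x_g}\,\mathbb E\Big[\mathbf 1[\mathcal T,\ e\text{ useful},\ g\in G_e]\,\frac{D_e}k\Big],$$
and put $\kappa(e,g)=0$ for $e\notin F$. Since $\Pr[g\in P]\le x_g$, we have $\kappa\le1$. The restricted form of (13) and $|G_e|\ge D_e/2$ give $\sum x_ex_g\kappa(e,g)=\Omega(k)$.

From $|P|\le2k$ we get $\sum_gx_g\kappa(e,g)\le2\,\mathbb ED_e=O(s)$. The last bound in (12) gives $\sum_ex_e\kappa(e,g)=O(s)$. Take $\kappa_u(e,g)=(\kappa(e,g)+\kappa(g,e))/2$. ∎

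LEMMA 5.2. *If* PAIRPACK *reaches Step 5, a packing of weight at least $5W$ can be found in polynomial time.*

*Proof.* We treat the blocks of all tight classes together, in two stages.

In the first stage, each block $v$ independently becomes a *hub* with probability $1/10$. A hub draws $P_v$ and *offers* each member to that member's other block. For a good block $u$ and a usable $e\in B_u$, let $I_{e,u}$ indicate that $e$ is offered to $u$. Then $x_e/20\le\mathbb EI_{e,u}\le x_e$. Put
$$\deg_u(e)=\sum_g\kappa_u(e,g)I_{g,u},\qquad K_u=\sum_{e,g}\kappa_u(e,g)I_{e,u}I_{g,u},\qquad\bar K_u=\mathbb EK_u .$$
The two indicators in a nonzero term depend on different blocks, so $\bar K_u=\Omega(k)$.

In the second stage, each good block $u$ that is not a hub independently picks at most one ordered pair of sets offered to it. It picks $(e,g)$ with probability $\kappa_u(e,g)/\max(K_u,\bar K_u)$. Finally, every picked set that meets another picked set is dropped.

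We use one moment estimate twice. Condition on the first-stage choices of at most two blocks. By Lemma 4.4(c), $\deg_u(e)$ is then a sum of independent terms in $[0,19]$, one per block. By Lemma 5.1 its mean is at most $38+O(s)$. Hence, under any such conditioning,
$$\mathbb E\deg_u(e)=O(s),\qquad\mathbb E\deg_u(e)^2=O(s^2). \tag{14}$$

*The weight picked.* Two terms of $K_u$ are independent unless they involve a common offering block. The terms involving one of two given blocks sum to at most $2\sum_{e'}\deg_u(e')$, where $e'$ ranges over the at most $38$ sets these blocks offer to $u$. So (14) gives $\operatorname{Var}K_u=O(s)\bar K_u$, and
$$\mathbb E(K_u/\bar K_u-1)^2=O(s/k).$$
Given the first stage, a good block that is not a hub picks a pair with probability
$$\min(1,K_u/\bar K_u)\ge0.99-25(K_u/\bar K_u-1)^2 .$$
The right side is independent of whether $u$ is a hub, and its mean is at least $0.98$. The expected weight picked is therefore at least
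$$2\cdot0.9\cdot0.98\cdot3.9\sum_{X\text{ tight}}w_Xz(X)\ge6W .$$

*The weight dropped.* Two sets picked by the same block are disjoint, and so are two sets offered by the same hub. Any other two picked sets share no block, because hubs pick nothing.

Given the first stage, $u$ picks $e$ with probability at most $\pi_{e,u}=2I_{e,u}\deg_u(e)/\bar K_u$. So the conditional expected weight dropped is at most $\sum w_e\pi_{e,u}\pi_{g,v}$. The sum is over usable $e\sim g$ sharing no block, and over good blocks $u,v$ with $e\in B_u$ and $g\in B_v$. Condition on the two distinct blocks that can offer $e$ to $u$ and $g$ to $v$. Then (14) and Cauchy–Schwarz give
$$\mathbb E\,\pi_{e,u}\pi_{g,v}=O(s^2/k^2)\,x_ex_g=O(s^2)\,z_ez_g .$$
The sum of $z_ez_gw_e$ over these pairs is $O(\varepsilon)W$. This follows from Lemma 4.2(b) for pairs within a class, and from $\Gamma=O(\varepsilon)W$ for the rest. The expected loss is thus $O(s^2\varepsilon)W=O(c_0^2)W$, which is at most $W$ for small $c_0$.

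Both estimates are polynomials of degree at most five in the first-stage indicators. Once the first stage is fixed, the picked weight minus the pairwise conflict terms is quadratic in the second-stage indicators. The two stages can therefore be derandomized in turn. ∎

THEOREM 5.3. *There are absolute constants $c>0$ and $k_0$ such that, for every fixed $k\ge k_0$,* PAIRPACK *is a deterministic polynomial-time algorithm for weighted $k$-set packing with performance ratio at most*
$$\frac k4-c\,k^{1/20}.$$

*Proof.* Recall that $OPT\le kW$. If the algorithm stops at Step 2, Corollary 3.3(a) gives ratio at most $(k-s)/4+O(\log k)\le k/4-s/8$.

At Step 3, Corollary 3.3(b) gives weight at least $(4+\varepsilon^4)W$, because $\varepsilon^4=k^{-2/5}$ dominates $k^{-1/2}$. At Steps 4 and 5, Lemmas 3.5 and 5.2 give at least as much. In these three cases the ratio is at most $k/(4+k^{-2/5})=k/4-\Omega(k^{3/5})$. The theorem follows with $c=c_0/8$. ∎

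## 6. A LOWER BOUND CONSTRUCTION FOR CLAW-FREE GRAPHS

The bound $(1/4-\epsilon)k$ of [8, 9] is too coarse to compare with Theorem 5.3. We remove its loss by replacing the sampling step of [8] with a random splitting of the variables. A proof of the Unique Games Conjecture has been announced [12], but we keep it as an explicit hypothesis.

THEOREM 6.1. *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $k\ge5$ and $\eta>0$, no polynomial-time algorithm approximates maximum independent set in $(k+1)$-claw-free graphs within $k/4-\eta$.*

*Proof.* Let $d=\lceil k/2\rceil$. We use two facts from [8] about bipartite constraint systems with two variables per constraint.

1. (Theorem 9 and Lemma 10 there.) Under the conjecture, for every $\zeta>0$ and every large alphabet size $R$, it is NP-hard to tell whether a fraction at least $1-\zeta$ or at most $\gamma=O_\zeta(\log^2R/R)$ of the constraints can be satisfied. This holds even if all variables have the same degree $D$, a multiple of $d$.
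2. (Lemma 12 there.) A system of maximum degree $d$ can be turned in polynomial time into a $2d$-claw-free graph whose independence number is the largest number of simultaneously satisfiable constraints.

Take a system as in Fact 1, with $m$ constraints. Split each variable into $D/d$ copies and distribute its constraints uniformly at random, $d$ to each copy. This creates $2m/d$ variables of degree $d$ and does not decrease the optimum.

Suppose the original optimum is at most $\gamma m$. Fix $\alpha>2/d$ and a labeling of the copies. First let each constraint choose its two copies independently and uniformly. The constraints are then satisfied independently. Their probabilities sum to at most $\gamma m$, as one sees by giving each original variable the label of a random copy. So for large $R$, at least $\alpha m$ of them are satisfied with probability at most $(3\gamma/\alpha)^{\alpha m}$.

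Our distribution is this one conditioned on each copy receiving exactly $d$ constraints. For one original variable, that event has probability
$$\frac{D!}{(d!)^{D/d}(D/d)^D}\ge\exp(-D).$$
For all variables together it has probability at least $\exp(-2m)$. By a union bound over the labelings, the new optimum reaches $\alpha m$ with probability at most
$$\big(\exp(2)\,R^{2/d}(3\gamma/\alpha)^\alpha\big)^m,$$
which is below $1/3$ for large $R$.

The gap $(1-\zeta)/\alpha$ can be made arbitrarily close to $d/2\ge k/4$. Since $2d\le k+1$, Fact 2 completes the proof. ∎

## 7. CONCLUSIONS

For large fixed $k$, the best ratio for weighted $k$-set packing is at most $k/4-\Omega(k^{1/20})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is at least $k/4-o(k)$ [5, 6]. The true order of the second term is open, and we have not optimized the exponent $1/20$.

Theorem 5.3 gives no improvement for small $k$. We also do not know whether its ratio can be reached in time $F(k)\,n^{O(1)}$, as the ratios of [5] can. Finally, Lemma 5.1 counts elements of the ground set, so a ratio below $k/4$ for the intersection of $k$ matroids would seem to need a different argument.
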